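\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\dotprod}[1]{\langle #1 \rangle}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\FUVAL}{\texttt{FUVAL}}
\newcommand{\SPSp}{\texttt{SPS}$_+$}

\title{Function Value Learning by Comparison with SGD:\\
Short Convergence Proofs for \SPSp{} and \FUVAL{}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garrigos, Gower and Schaipp analysed two stochastic Polyak methods: \SPSp{},
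which is given the loss values at a solution, and \FUVAL{}, which learns them.
Their convergence theorem for \FUVAL{} on smooth convex sums is proved through
a time-dependent surrogate objective and a chain of eight auxiliary results.
We replace that chain by one observation. The step size of \FUVAL{} minimizes
a scalar quadratic that bounds the change in squared distance to a solution,
and evaluating this quadratic at $1$ gives the usual one-step bound for SGD
(stochastic gradient descent). The theorem follows in a few lines, with smaller
constants, a wider range of parameters and no condition on the initial slack
variables. The same comparison proves their theorem on \SPSp{} in full.
A limitation of the argument is that it shows \FUVAL{} to match the standard
guarantees of SGD, and does not show it to be better.
\end{abstract}

\section{Introduction}

We are interested in minimizing an average of losses,
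\begin{equation}\label{eq:main}
w^* \in \argmin_{w\in\R^d} f(w), \qquad f(w) := \frac1n\sum_{i=1}^n f_i(w),
\end{equation}
and we assume throughout that a minimizer $w^*$ exists and has been fixed.
At iteration $t$ an index $j_t$ is drawn uniformly from $\{1,\dots,n\}$,
independently of the past. We write $a_+ := \max\{a,0\}$ and
\begin{equation}\label{eq:notation}
g_t := \nabla f_{j_t}(w^t), \qquad a_t := f_{j_t}(w^t)-f_{j_t}(w^*).
\end{equation}
For a convex loss that is not differentiable, $\nabla$ stands for a chosen
subgradient.

Garrigos, Gower and Schaipp~\cite{GGS23} study two methods
for~\eqref{eq:main}. The first one, \SPSp{}, is
\begin{equation}\label{eq:sps}
w^{t+1} = w^t-\eta_t g_t, \qquad \eta_t = \frac{(a_t)_+}{\norm{g_t}^2},
\end{equation}
with $\eta_t=0$ when $g_t=0$. It needs the numbers $s_i^* := f_i(w^*)$.
The second one, \FUVAL{}, keeps a vector of slack variables $s^t\in\R^n$ in
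place of $s^*$, and iterates
\begin{equation}\label{eq:fuval}
\begin{cases}
\tau_t &= \ \displaystyle \min\Big\{c,\
 \frac{(f_{j_t}(w^t)-s^t_{j_t}+\delta)_+}{\delta+\lambda\norm{g_t}^2}\Big\},\\[2mm]
w^{t+1} &= \ w^t-\gamma\lambda\tau_t\, g_t,\\
s^{t+1} &= \ s^t+\gamma\delta(\tau_t-1)\,e_{j_t}.
\end{cases}
\end{equation}
Here $e_j$ is the $j$th coordinate vector, $\lambda,\delta>0$ are step sizes,
$\gamma\in(0,1]$ is a relaxation parameter and $c\in[1,\infty]$ is a
cap.\footnote{With $c=\infty$ this is the iteration
of~\cite[Section 3.3]{GGS23}, which is the subject of their Theorem 3.9.
Algorithm 1 of that paper prints the slack update with the opposite sign,
but all three derivations given there lead to the sign in~\eqref{eq:fuval}.}

The body of~\cite{GGS23} contains one theorem for each method: Theorem 2.3 for
\SPSp{} and Theorem 3.9 for \FUVAL{}. Our main goal is a short proof of the
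latter, which we give in Section~\ref{sec:fuval}. We also prove the former, in
Section~\ref{sec:sps}, where the idea appears in its plainest form. The two
proofs are independent of each other. Apart from convexity and the bound
$\norm{\nabla h}\le G$ for a $G$--Lipschitz $h$, they use only the textbook
inequality
\begin{equation}\label{eq:selfbound}
\norm{\nabla h(w)}^2 \le 2L\,(h(w)-\inf h)
\end{equation}
for $L$--smooth $h$, that is, $h$ with an $L$--Lipschitz gradient, $L>0$.
Its proof is recalled in Lemma~\ref{lem:smooth}.

\subsection{Substituting and Comparing}

A Polyak step size minimizes a quadratic upper bound on the next squared
distance to the solution. The customary next move is to substitute the
minimizer into the quadratic. This produces a squared positive part over a
random denominator, which must then be converted back into a statement
about~$f$.

For \FUVAL{} that conversion is long. The proof in~\cite{GGS23} works with the
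surrogate
\[
\phi_t(w,s)=\frac1n\sum_{i=1}^n\left(
\frac{(f_i(w)-s_i+\delta)_+^2}{2(\delta+\lambda\norm{\nabla f_i(w^t)}^2)}
+s_i\right).
\]
It identifies \FUVAL{} with online SGD on $\phi_t$, proves that $\phi_t$ is
convex, computes the norm of its stochastic gradients, establishes two lower
bounds on $\phi_t$, shows by induction that $s_i^t\ge\inf f_i$, derives an SGD
estimate for matrix step sizes, and turns this into a Lyapunov estimate.

We use only that the minimizer does at least as well as any other step size.
Comparing it with a constant step size gives a bound that is linear in $a_t$
and $\norm{g_t}^2$, so its expectation can be read off. The surrogate and the
eight results just listed are then not needed.

\subsection{Background}

Choosing a step size by minimizing a bound on the distance to a solution is
Polyak's idea~\cite{Pol87}, and stochastic versions were developed
in~\cite{BZK20,LVLL21}. It is how \SPSp{} is motivated
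in~\cite[Section 2.1]{GGS23}. Later analyses of \SPSp{} were given by Gower et
al.~\cite{GGL25}, who invert an auxiliary convex function, and by Orabona and
D'Orazio~\cite{OD25}, who view Polyak methods as gradient descent on a squared
surrogate.

For Theorem 3.9 of~\cite{GGS23} we know of no proof other than the original
one. Its online SGD technique comes from~\cite{GDR21}, and was applied to
methods with a single slack variable in~\cite{GBGP22}. We keep the weighted
distance and the reference point $(w^*,s^*)$ of~\cite{GGS23}.

Comparing an adaptive step with a fixed one is not new either. In online
learning, aggressive updates inherit the bounds of conservative ones because
they increase a dual objective at least as much~\cite{SS07}. Closest to our
work, Schaipp, Gower and Taylor~\cite{SGT26} show that the one-step error term
of several model-based methods, among them the capped Polyak step, is at most
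that of SGD. An SGD-type inequality for capped Polyak steps also appears
in~\cite[Theorem 3]{OD25}. Passing from such an inequality to a rate by way
of~\eqref{eq:selfbound} is standard, see~\cite[Section 4.2]{Ora19}. What we
add is that the \FUVAL{} step is itself a minimizer in Polyak's sense, in the
joint variable $(w,s)$, and that a plain SGD step on $f$ is among its
competitors.

\section{Convergence when the optimal losses are given}\label{sec:sps}

As in~\cite[Theorem 2.3]{GGS23}, in this section the objective may be any
finite-valued expectation $f(w)=\mathbb{E}_{x\sim\cD}[f_x(w)]$ with minimizer
$w^*$. The $j_t$ in~\eqref{eq:notation} are then i.i.d.\ samples from $\cD$.

\subsection{Comparison viewpoint}

\begin{assumption}[Star-convexity]\label{ass:star}
Every loss satisfies $\dotprod{\nabla f_x(w),w-w^*}\ge f_x(w)-f_x(w^*)$ for all
$w\in\R^d$. In particular,
\begin{equation}\label{eq:star}
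\dotprod{g_t,w^t-w^*}\ge a_t .
\end{equation}
\end{assumption}
Convex losses satisfy this assumption. Note that $g_t=0$ forces $a_t\le0$. In
that case we read $(a_t)_+^2/\norm{g_t}^2$ as zero.

\begin{lemma}[Comparison for \SPSp{}]\label{lem:sps}
Under Assumption~\ref{ass:star}, the iterates~\eqref{eq:sps} satisfy
\begin{equation}\label{eq:spscompare}
\norm{w^{t+1}-w^*}^2-\norm{w^t-w^*}^2\ \le\ \min_{\eta\ge0}q_t(\eta),
\qquad q_t(\eta):=-2\eta a_t+\eta^2\norm{g_t}^2 .
\end{equation}
\end{lemma}
\begin{proof}
The left side equals $-2\eta_t\dotprod{g_t,w^t-w^*}+\eta_t^2\norm{g_t}^2$,
which is at most $q_t(\eta_t)$ by~\eqref{eq:star} and $\eta_t\ge0$. Moreover
$\eta_t$ minimizes $q_t$ on $[0,\infty)$: if $g_t\neq0$ it is the point of this
interval nearest to the vertex $a_t/\norm{g_t}^2$, and if $g_t=0$ then $q_t$ is
nondecreasing and $\eta_t=0$.
\end{proof}

\subsection{Convergence analysis}

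\begin{theorem}[Rates for \SPSp{}]\label{thm:sps}
Let Assumption~\ref{ass:star} hold and let $D:=\norm{w^0-w^*}$. The
iterates~\eqref{eq:sps} satisfy
\begin{equation}\label{eq:fejer}
\norm{w^{t+1}-w^*}^2\le\norm{w^t-w^*}^2-\frac{(a_t)_+^2}{\norm{g_t}^2}.
\end{equation}
For integers $k\ge0$ and $T\ge1$, put
$\varepsilon:=\frac1T\sum_{t=k}^{k+T-1}\E{f(w^t)-f(w^*)}$.
\begin{enumerate}
\item If every $f_x$ is $G$--Lipschitz, then $\varepsilon\le GD/\sqrt T$.
\item If every $f_x$ is $L$--smooth and $f_x(w^*)=\inf f_x$ almost surely,
then $\varepsilon\le 2LD^2/T$.
\end{enumerate}
\end{theorem}
\begin{proof}
The minimum in~\eqref{eq:spscompare} is $-(a_t)_+^2/\norm{g_t}^2$. This
gives~\eqref{eq:fejer}, and hence $\norm{w^k-w^*}\le D$. Now fix $\eta>0$ and
sum~\eqref{eq:spscompare} over $t=k,\dots,k+T-1$ to get
\begin{equation}\label{eq:spssum}
2\eta\sum_t a_t\ \le\ D^2+\eta^2\sum_t\norm{g_t}^2 .
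\end{equation}
In the first case $\frac1T\sum_t a_t\le\frac{D^2}{2\eta T}+\frac{\eta G^2}{2}$,
and the infimum of the right side over $\eta>0$ is $GD/\sqrt T$. In the second
case $\norm{g_t}^2\le2La_t$ by~\eqref{eq:selfbound}, and $\eta=\frac1{2L}$
gives $\frac1T\sum_t a_t\le2LD^2/T$. Finally take expectations, using that
$\E{a_t}=\E{f(w^t)-f(w^*)}$ because $j_t$ is independent of $w^t$.
\end{proof}

A minimum is at most an average. Thus item 1 with $k=1$ and item 2 with $k=0$
give the two bounds on $\min_t\E{f(w^t)-f(w^*)}$ stated
in~\cite[Theorem 2.3]{GGS23}, and~\eqref{eq:fejer} is its remaining assertion.
The original proof of that theorem was already fairly short. What we save is
the detour through squared suboptimality and its two uses of Jensen's
inequality.

\begin{remark}[Expected gradient bounds]
The extension in~\cite[Theorem 2.1]{GGL25} also follows
from~\eqref{eq:spssum}. Let the losses be convex, let $A,B\ge0$, and suppose
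that $\mathbb{E}_x\norm{\nabla f_x(w)}^2\le A(f(w)-f(w^*))+B$ whenever
$\norm{w-w^*}\le D$. With $r:=D^2/T$, the expectation of~\eqref{eq:spssum}
gives $2\eta\varepsilon\le r+\eta^2(A\varepsilon+B)$ for all $\eta>0$. Hence
$\varepsilon^2\le r(A\varepsilon+B)$, and so $\varepsilon\le Ar+\sqrt{Br}$.
\end{remark}

\section{\FUVAL{}: Convergence when the optimal losses are learned}
\label{sec:fuval}

We return to the finite sum~\eqref{eq:main} and to the
iteration~\eqref{eq:fuval}. We measure progress by
\[
V_t:=\frac1\lambda\norm{w^t-w^*}^2+\frac1\delta\norm{s^t-s^*}^2,
\qquad\text{where } s_i^*=f_i(w^*).
\]

\subsection{Comparison viewpoint}

If $\tau_t$ were replaced by $1$ in~\eqref{eq:fuval}, the slack variables would
stay where they are and $w^t$ would take an SGD step. This is the step that we
compare with.

\begin{lemma}[Comparison for \FUVAL{}]\label{lem:fuval}
Let Assumption~\ref{ass:star} hold, and let $\lambda,\delta>0$,
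$\gamma\in(0,1]$ and $c\in[1,\infty]$. For any $(w^t,s^t)$ and any $j_t$, the
step~\eqref{eq:fuval} satisfies
\begin{equation}\label{eq:key}
V_{t+1}-V_t\ \le\ \gamma\big(-2a_t+\lambda\norm{g_t}^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $j=j_t$. By~\eqref{eq:fuval},
\[
V_{t+1}-V_t=-2\gamma\tau_t\dotprod{g_t,w^t-w^*}
+2\gamma(\tau_t-1)(s_j^t-s_j^*)
+\gamma^2\big(\lambda\tau_t^2\norm{g_t}^2+\delta(\tau_t-1)^2\big).
\]
By~\eqref{eq:star}, $\tau_t\ge0$ and $\gamma^2\le\gamma$, this is at most
$\gamma Q(\tau_t)$, where
\[
Q(\tau):=-2\tau a_t+2(\tau-1)(s_j^t-s_j^*)
+\lambda\tau^2\norm{g_t}^2+\delta(\tau-1)^2 .
\]
Since $a_t=f_j(w^t)-s_j^*$, the unknown $s_j^*$ cancels from the derivative:
\[
\tfrac12Q'(\tau)=\big(\delta+\lambda\norm{g_t}^2\big)\,\tau
-\big(f_j(w^t)-s_j^t+\delta\big).
\]
So $\tau_t$ is the vertex of the convex parabola $Q$ clipped to $[0,c]$, and
therefore minimizes $Q$ on $[0,c]$. As $1\in[0,c]$, we conclude that
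$Q(\tau_t)\le Q(1)=-2a_t+\lambda\norm{g_t}^2$.
\end{proof}

The cancellation also explains the role of the slack variables. Both $q_t$ and
$Q$ depend on the unknown value $f_j(w^*)$. The minimizer of $q_t$ depends on
it too, but the minimizer of $Q$ does not.

\subsection{Convergence analysis}

\begin{theorem}[Smooth convex losses]\label{thm:fuval}
Suppose that each $f_i$ is convex and $L_{\max}$--smooth, and set
$\sigma:=\inf f-\frac1n\sum_{i=1}^n\inf f_i$. Run~\eqref{eq:fuval} from any
$(w^0,s^0)\in\R^d\times\R^n$ with $0<\lambda<1/L_{\max}$, $\delta>0$,
$\gamma\in(0,1]$ and $c\in[1,\infty]$. For every $T\ge1$, the average
$\bar w^T:=\frac1T\sum_{t=0}^{T-1}w^t$ satisfies
\begin{equation}\label{eq:rate}
\E{f(\bar w^T)-\inf f}\ \le\
\frac{\frac1\lambda\norm{w^0-w^*}^2+\frac1\delta\norm{s^0-s^*}^2}
{2\gamma(1-\lambda L_{\max})T}
+\sigma\,\frac{\lambda L_{\max}}{1-\lambda L_{\max}} .
\end{equation}
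\end{theorem}
\begin{proof}
We may assume $\sigma<\infty$. Let $\Delta_t:=\E{f(w^t)-\inf f}$. Since $j_t$
is uniform and independent of $w^t$, we have $\E{a_t}=\Delta_t$ and,
by~\eqref{eq:selfbound}, $\E{\norm{g_t}^2}\le2L_{\max}(\Delta_t+\sigma)$. The
expectation of~\eqref{eq:key} therefore gives
\[
2\gamma(1-\lambda L_{\max})\,\Delta_t\ \le\
\E{V_t}-\E{V_{t+1}}+2\gamma\lambda L_{\max}\sigma .
\]
Sum over $t=0,\dots,T-1$, use $V_T\ge0$, and divide by
$2\gamma(1-\lambda L_{\max})T$. This bounds $\frac1T\sum_t\Delta_t$ by the
right side of~\eqref{eq:rate}, and $\E{f(\bar w^T)-\inf f}\le\frac1T\sum_t\Delta_t$
by convexity.
\end{proof}

Theorem 3.9 of~\cite{GGS23} treats the case $c=\infty$,
$\lambda<1/(2L_{\max})$, $\gamma<1$ and $s_i^0\ge\inf f_i$, where it asserts
\begin{equation}\label{eq:old}
\E{f(\bar w^T)-\inf f}\ \le\
\frac{V_0}{2\gamma(1-\gamma)(1-\lambda L_{\max})T}
+\sigma\,\frac{\gamma+\lambda L_{\max}(1-\gamma)}{(1-\gamma)(1-\lambda L_{\max})}.
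\end{equation}
The first term of~\eqref{eq:old} is that of~\eqref{eq:rate} multiplied by
$\frac1{1-\gamma}>1$. The second term is that of~\eqref{eq:rate} plus
$\frac{\sigma\gamma}{(1-\gamma)(1-\lambda L_{\max})}\ge0$. Thus
Theorem~\ref{thm:fuval} contains their theorem, and with it their corollary for
$\sigma=0$. It also covers the unrelaxed method $\gamma=1$, which is the choice
proposed in~\cite[Section 3]{GGS23} and is excluded from~\eqref{eq:old}.

\begin{remark}[Tuning to the horizon]
Take $\gamma=1$, fix $\delta$, and let $\lambda=1/(2L_{\max}\sqrt T)$.
Then~\eqref{eq:rate} gives
\[
\E{f(\bar w^T)-\inf f}\le\frac{2L_{\max}\norm{w^0-w^*}^2+\sigma}{\sqrt T}
+\frac{\norm{s^0-s^*}^2}{\delta T}.
\]
No tuning of~\eqref{eq:old} reaches this order when $\sigma>0$ and
$w^0\ne w^*$. Its right side is at least
$\frac{\norm{w^0-w^*}^2}{2\gamma\lambda T}+\sigma\gamma+\sigma\lambda L_{\max}$,
which by the AM--GM inequality is at least
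$3\big(\sigma^2L_{\max}\norm{w^0-w^*}^2/(2T)\big)^{1/3}$.
\end{remark}

Lemma~\ref{lem:fuval} makes no use of smoothness. We record its consequence for
Lipschitz losses in Appendix~\ref{sec:lipschitz}.

\begin{thebibliography}{GBGP22}

\bibitem[BZK20]{BZK20}
L.~Berrada, A.~Zisserman and M.~P. Kumar.
Training neural networks for and by interpolation. ICML, 2020.

\bibitem[DD19]{DD19}
D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization} 29(1):207--239, 2019.

\bibitem[GBGP22]{GBGP22}
R.~M. Gower, M.~Blondel, N.~Gazagnadou and F.~Pedregosa.
Cutting some slack for SGD with adaptive Polyak stepsizes.
arXiv:2202.12328, 2022.

\bibitem[GDR21]{GDR21}
R.~M. Gower, A.~Defazio and M.~Rabbat.
Stochastic Polyak stepsize with a moving target. arXiv:2106.11851, 2021.

\bibitem[GGL+25]{GGL25}
R.~M. Gower, G.~Garrigos, N.~Loizou, D.~Oikonomou, K.~Mishchenko and
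F.~Schaipp.
Analysis of an idealized stochastic Polyak method and its application to
black-box model distillation. arXiv:2504.01898, 2025.

\bibitem[GGS23]{GGS23}
G.~Garrigos, R.~M. Gower and F.~Schaipp.
Function value learning: Adaptive learning rates based on the Polyak stepsize
and function splitting in ERM. arXiv:2307.14528, 2023.

\bibitem[LVLL21]{LVLL21}
N.~Loizou, S.~Vaswani, I.~Laradji and S.~Lacoste-Julien.
Stochastic Polyak step-size for SGD: An adaptive learning rate for fast
convergence. AISTATS, 2021.

\bibitem[OD25]{OD25}
F.~Orabona and R.~D'Orazio.
New perspectives on the Polyak stepsize: Surrogate functions and negative
results. arXiv:2505.20219, 2025.

\bibitem[Ora19]{Ora19}
F.~Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.

\bibitem[Pol87]{Pol87}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[SGT26]{SGT26}
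F.~Schaipp, R.~M. Gower and A.~Taylor.
Step-size stability in stochastic optimization: A theoretical perspective.
ICML, 2026. arXiv:2602.09842.

\bibitem[SS07]{SS07}
S.~Shalev-Shwartz and Y.~Singer.
A primal-dual perspective of online learning algorithms.
\emph{Machine Learning} 69:115--142, 2007.

\end{thebibliography}

\appendix

\section{An Auxiliary Lemma}

\begin{lemma}[Gradients of smooth functions]\label{lem:smooth}
Every $L$--smooth function $h:\R^d\to\R$ satisfies~\eqref{eq:selfbound}.
\end{lemma}
\begin{proof}
Let $g=\nabla h(w)$. For $u\in[0,1]$, smoothness and the Cauchy--Schwarz
inequality give $\dotprod{\nabla h(w-\frac uLg),g}\ge(1-u)\norm{g}^2$. Hence
\[
\inf h\le h(w-\tfrac1Lg)
=h(w)-\frac1L\int_0^1\dotprod{\nabla h(w-\tfrac uLg),g}\,du
\le h(w)-\frac{\norm{g}^2}{2L}. \qedhere
\]
\end{proof}

\section{Lipschitz Losses and Varying Step Sizes}\label{sec:lipschitz}

\begin{corollary}[Lipschitz convex losses]
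Suppose that each $f_i$ is convex and $G_i$--Lipschitz, and set
$\bar G^2:=\frac1n\sum_iG_i^2$. Fix numbers $\alpha_t>0$, and run
step $t$ of~\eqref{eq:fuval} with $(\alpha_t\lambda,\alpha_t\delta)$ in place
of $(\lambda,\delta)$. With all sums taken over $t=0,\dots,T-1$, the weighted
average $\hat w^T:=\sum_t\alpha_tw^t/\sum_t\alpha_t$ satisfies
\[
\E{f(\hat w^T)-\inf f}\ \le\
\frac{V_0}{2\gamma\sum_t\alpha_t}
+\frac{\lambda\bar G^2\sum_t\alpha_t^2}{2\sum_t\alpha_t}.
\]
\end{corollary}
\begin{proof}
Keep the definition of $V_t$ in terms of $(\lambda,\delta)$. Applying
Lemma~\ref{lem:fuval} with $(\alpha_t\lambda,\alpha_t\delta)$ and multiplying
by $\alpha_t$ gives
$V_{t+1}-V_t\le\gamma(-2\alpha_ta_t+\lambda\alpha_t^2\norm{g_t}^2)$. Take
expectations, using $\E{a_t}=\E{f(w^t)-\inf f}$ and
$\E{\norm{g_t}^2}\le\bar G^2$. Then sum over $t$, divide by
$2\gamma\sum_t\alpha_t$, and use the convexity of $f$.
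\end{proof}

For $\alpha_t=1/\sqrt{t+1}$ the bound is $\cO(\log T/\sqrt T)$. This is the
order obtained in~\cite[Corollary 3.6]{GGS23} from the model-based theory
of~\cite{DD19}, although that result averages the points $w^{t+1}$ and ours
averages the points $w^t$. For $\alpha_t=1/\sqrt T$ the bound is
$\cO(1/\sqrt T)$.

\end{document}
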